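# A Short Convergence Proof for the Evolution Strategy with Directional Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhang, Tran, Lu and Zhang on the dimension-independent linear convergence of the evolution strategy with directional Gaussian smoothing (DGS-ES). The original proof bounds a quadrature error, a smoothing error and the norm of the search direction, and then combines them in a recursion for the distance to the minimizer. None of these three bounds is needed for a rule with at least two nodes. Such a Gauss-Hermite rule is a probability distribution with mean zero and variance one, so Taylor's inequality compares the search direction directly with the gradient. Applying the same inequality to the update then contracts the function value. The argument also gives a smaller limiting error that has no quadrature term.

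## 1. Introduction

DGS-ES (Zhang et al., 2020) minimizes a function $F:\mathbb R^d\to\mathbb R$ from its values alone. It smooths $F$ along $d$ orthogonal lines, computes the smoothed derivatives by Gauss-Hermite (GH) quadrature, and takes a gradient-type step. Its main guarantee is that, for strongly convex $F$ with Lipschitz gradient, the error decays linearly to a level set by the smoothing radii, at a rate independent of $d$.

The original proof follows the construction of the method. It passes from the quadrature sum to the Gaussian integral by the GH error formula, and from the integral to the gradient by a lemma of Nesterov & Spokoiny (2017). It then expands $\|x_{t+1}-x^*\|^2$. This expansion requires a separate bound on the norm of the search direction, Young's inequality for a cross term, and an upper bound on $\|\nabla F\|^2$ from Nesterov (2004).

In this paper, we work only with the finite sum that the algorithm computes and the function value that the theorem bounds. Our contributions are:

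- A self-contained proof consisting of one lemma and one chain of inequalities.
- A stronger conclusion. Every learning rate up to $1/L$ is allowed, and the limiting error is smaller by a factor of at least $128L/\tau$, where $L/\tau$ is the condition number.
- Two examples, not needed for the proof. They show that the quadrature bound in the original argument can fail under the theorem's hypotheses, and that our limiting error has the correct order.

### 1.1. Related works

The theorem is Theorem 1 of (Zhang et al., 2020), whose revised version retains the distance recursion. Tran et al. (2023) analyze the method for noisy objectives.

Both techniques used here are known, and our contribution is to show that together they replace the original analysis. Bounding a bias by Taylor expansion and moment conditions is standard for randomized gradient estimators (Polyak & Tsybakov, 1990; Nesterov & Spokoiny, 2017; Akhavan et al., 2020). The closest precedent for our lemma is (Boresta et al., 2021, Theorem 3.1). There, a normalized trapezoidal discretization of the same Gaussian integral is compared directly with the gradient, uniformly in the number of nodes, assuming a Lipschitz Hessian. Farzin et al. (2026) give related bounds for spherical designs. Our descent step is the argument of (Friedlander & Schmidt, 2012, Lemma 2.1), which rests on the gradient inequality of Polyak (1963). See also (Ajalloeian & Stich, 2020, §4.3). We prove both steps in full.

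## 2. Background

Throughout, $\nabla F$ is $L$-Lipschitz and $F$ is strongly convex with parameter $\tau>0$ and minimizer $x^*$. Thus, for all $x,h\in\mathbb R^d$,

$$
\frac\tau2\|h\|^2\;\le\;F(x+h)-F(x)-\langle\nabla F(x),h\rangle\;\le\;\frac L2\|h\|^2. \tag{1}
$$

The left inequality defines strong convexity. The right one holds because the middle expression equals $\int_0^1\langle\nabla F(x+uh)-\nabla F(x),h\rangle\,du$. In particular, $\tau\le L$.

**The algorithm.** The $M$-point GH rule has nodes $v_m$ and weights $w_m>0$, and by construction it integrates polynomials of degree at most $2M-1$ exactly against $e^{-v^2}$. Let $V$ take the value $\sqrt2\,v_m$ with probability $w_m/\sqrt\pi$. Exactness says that $V$ has the moments of $\mathcal N(0,1)$ up to order $2M-1$.

Given an orthonormal basis $\Xi=(\xi_1,\dots,\xi_d)$ and positive radii $\sigma=(\sigma_1,\dots,\sigma_d)$, the DGS-ES search direction and update are

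$$
g(x)=\sum_{i=1}^d\frac{\mathbb E\,[\,V F(x+\sigma_iV\xi_i)\,]}{\sigma_i}\,\xi_i,
\qquad x_{t+1}=x_t-\lambda\,g(x_t). \tag{2}
$$

These are Eqs. (9), (11) and (12) of (Zhang et al., 2020), with the quadrature sum written as an expectation. Both $\Xi$ and $\sigma$ may change between iterations.

**The original theorem.** For $\lambda=1/(8L)$ and fixed $\|\sigma\|$, the theorem states that

$$
F(x_t)-F(x^*)\le\frac L2\Big[\delta+\Big(1-\frac{\tau}{16L}\Big)^t\big(\|x_0-x^*\|^2-\delta\big)\Big],\qquad t\ge0, \tag{3}
$$

with $\delta$ equal to

$$
\delta_\sigma=\Big(\frac{128}{\tau^2}+\frac{16}{\tau L}\Big)L^2\|\sigma\|^2+\Big(\frac8{\tau^2}+\frac1{2\tau L}\Big)\|q\|^2,
\qquad q_i=C_0\frac{M!\sqrt\pi}{2^M(2M)!}\,\sigma_i^{2M-1}. \tag{4}
$$

Here $q_i$ is the bound that Zhang et al. take for the quadrature error in direction $\xi_i$.

In the copy of their paper that we used, the display of the theorem is corrupted and the definition of $\delta_\sigma$ is missing. Eqs. (3) and (4) record what their proof yields. The precise constants in (4) do not matter below, since we prove (3) for every $\delta\ge2L\|\sigma\|^2/\tau$.

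## 3. The convergence of DGS-ES

We bound the error of the search direction in §3.1 and prove the theorem in §3.2.

### 3.1. The gradient estimate

**Lemma 1.** *If $M\ge2$, then $\|g(x)-\nabla F(x)\|\le L\|\sigma\|$ for every $x\in\mathbb R^d$.*

**Proof.** We have $\mathbb EV=0$ and $\mathbb EV^2=1$. Also $\mathbb EV^4\le3$, because $V=\pm1$ when $M=2$ and $\mathbb EV^4=3$ when $M\ge3$. By the first two moments,

$$
\langle g(x)-\nabla F(x),\xi_i\rangle=\frac1{\sigma_i}\,\mathbb E\Big[V\Big(F(x+\sigma_iV\xi_i)-F(x)-\langle\nabla F(x),\sigma_iV\xi_i\rangle\Big)\Big].
$$

By (1), the absolute value of the right side is at most

$$
\frac{L\sigma_i}2\,\mathbb E|V|^3\le\frac{L\sigma_i}4\,\mathbb E[V^2+V^4]\le L\sigma_i .
$$

Square and sum over $i$. ∎

### 3.2. Theoretical results

Write $\Delta_t=F(x_t)-F(x^*)$.

**Theorem 1** (Linear convergence). *Let $M\ge2$ and $0<\lambda\le1/L$. Suppose each step of (2) uses any orthonormal basis and any radii with $\|\sigma\|\le s$. Then*

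$$
\Delta_{t+1}\le(1-\lambda\tau)\,\Delta_t+\frac\lambda2L^2s^2. \tag{5}
$$

*If $\lambda=1/(8L)$, then (3) holds for every $\delta\ge2Ls^2/\tau$. For $s=\|\sigma\|$, this includes $\delta=\delta_\sigma$.*

**Proof.** Put $g=g(x_t)$ and $p=\nabla F(x_t)$. The left inequality of (1), with $h=x^*-x_t$, gives

$$
\Delta_t\le-\langle p,h\rangle-\frac\tau2\|h\|^2\le\frac{\|p\|^2}{2\tau}. \tag{6}
$$

The right inequality, with $h=-\lambda g$ and $\lambda L\le1$, gives

$$
\Delta_{t+1}-\Delta_t\;\le\;-\lambda\langle p,g\rangle+\frac\lambda2\|g\|^2
\;=\;\frac\lambda2\|g-p\|^2-\frac\lambda2\|p\|^2
\;\le\;\frac\lambda2L^2s^2-\lambda\tau\Delta_t,
$$

where the last step uses Lemma 1 and (6). This proves (5).

Now let $\lambda=1/(8L)$ and $\rho=1-\tau/(16L)$. Then $1-\lambda\tau\le\rho$, and

$$
\frac\lambda2L^2s^2=\frac{Ls^2}{16}\le\frac{\tau\delta}{32}=(1-\rho)\frac{L\delta}2 .
$$

Hence (5) gives $\Delta_{t+1}-\frac{L\delta}2\le\rho\,(\Delta_t-\frac{L\delta}2)$. Iterating, and using $\Delta_0\le\frac L2\|x_0-x^*\|^2$ from (1), yields (3). ∎

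**Remark (the one-node rule).** If $M=1$, then $V=0$ and the algorithm never moves. The original statement still holds in this degenerate case whenever its quadrature bound holds at $x_0$. Indeed, let $\bar g$ be the vector in (2) with $V$ replaced by a standard normal variable. Since $g=0$, the quadrature bound says $\|\bar g(x_0)\|\le\|q\|$. The proof of Lemma 1 applies to $\bar g$, so (1) and (6) give

$$
\tau^2\|x_0-x^*\|^2\le2\tau\Delta_0\le\|\nabla F(x_0)\|^2\le2L^2\|\sigma\|^2+2\|q\|^2\le\tau^2\delta_\sigma .
$$

The right side of (3) with $\delta=\delta_\sigma$ is therefore at least $\frac L2\|x_0-x^*\|^2\ge\Delta_0=\Delta_t$.

We close this section with the cost of reaching accuracy $\varepsilon$. Iterating (5) directly gives

$$
\Delta_t\le(1-\lambda\tau)^t\Delta_0+\frac{L^2s^2}{2\tau}, \tag{7}
$$

whereas the original limiting error $L\delta_\sigma/2$ is at least $64L^3s^2/\tau^2$. By (7), we have $\Delta_t\le\varepsilon$ as soon as

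$$
\max_i\sigma_i\le\frac1L\sqrt{\frac{\tau\varepsilon}d},
\qquad t\ge\frac1{\lambda\tau}\log\frac{2\Delta_0}\varepsilon .
$$

The number of iterations does not depend on $d$. Any $M\ge2$ works, so $2d$ evaluations per iteration suffice. The original analysis asks for order $d\log(d/\varepsilon)$.

## 4. Examples

### 4.1. The quadrature bound needs more smoothness

Let $d=1$ and $F(x)=x^2+\frac12x|x|$, so that $\tau=1$ and $L=3$. At $x=0$, the two-node rule gives $g(0)=\sigma/2$, while the Gaussian integral equals $\sigma\sqrt{2/\pi}$. The quadrature error is therefore a nonzero multiple of $\sigma$. The bound $q_1$ in (4) is of order $\sigma^3$, so it cannot hold with $C_0$ independent of $\sigma$. The original route thus relies on more regularity than a Lipschitz gradient. Theorem 1 does not.

### 4.2. The limiting error has the correct order

Let $d=2$ and $M\ge2$, and use the standard basis with $\sigma_1=\sigma_2=\eta$. Put $a=(1,2)/\sqrt5$ and $\mu=\mathbb E|V|^3\ge1$. Define

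$$
F(x)=\frac\tau2\|x\|^2+\frac{L-\tau}2\max\{\langle a,x\rangle,0\}^2-\langle b,x\rangle,
\qquad b_i=\frac{(L-\tau)\eta\mu}4\,a_i^2 .
$$

This function is $\tau$-strongly convex with $L$-Lipschitz gradient. Since $\mathbb EV^2=1$ and $\mathbb EV^3=0$, its three terms contribute $0$, $b$ and $-b$ to $g(0)$. The iteration started at $0$ therefore stays there.

Along $c=(-2,1)/\sqrt5$, we have $F(yc)=\frac\tau2y^2-y\langle b,c\rangle$ with $\langle b,c\rangle=(L-\tau)\eta\mu/(10\sqrt5)$. Minimizing over $y$ shows that, for all $t$,

$$
\Delta_t\ge\frac{\langle b,c\rangle^2}{2\tau}\ge\frac{(L-\tau)^2\|\sigma\|^2}{2000\,\tau}.
$$

For $L\ge2\tau$, the last term of (7) is thus optimal up to an absolute constant, whatever the number of nodes.

## 5. Discussion on the limitations of the analysis

Two limitations remain. (a) *Locality.* Like the original theorem, our result treats smoothing as an error. It does not explain why large radii and many nodes help on multimodal functions, a question studied in (Tran et al., 2023). (b) *Distances.* The proof tracks function values, which are the subject of the theorem. A distance bound follows from $\|x_t-x^*\|^2\le2\Delta_t/\tau$, but its decaying term carries a prefactor $L/\tau$ that a direct distance recursion avoids.

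## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Akhavan, A., Pontil, M., and Tsybakov, A. B. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

Boresta, M., Colombo, T., De Santis, A., and Lucidi, S. Mixed finite differences scheme for gradient approximation. *arXiv:2105.09606*, 2021.

Farzin, A. A., Pun, Y.-M., Braun, P., and Shames, I. Spherical-design oracles for zeroth-order optimisation: Deterministic, variance-free gradient estimation. *arXiv:2610.24373*, 2026.

Friedlander, M. P. and Schmidt, M. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3):A1380–A1405, 2012.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

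Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Polyak, B. T. and Tsybakov, A. B. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2), 1990.

Tran, H., Du, Q., and Zhang, G. Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing. *arXiv:2302.06404*, 2023.

Zhang, J., Tran, H., Lu, D., and Zhang, G. A scalable evolution strategy with directional Gaussian smoothing for blackbox optimization. *arXiv:2002.03001*, 2020. Revised as *A novel evolution strategy with directional Gaussian smoothing for blackbox optimization*.
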